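# Stochastic Approximation for Consensus Seeking with Link-Dependent Power-Law Step Sizes: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study consensus seeking with noisy measurements on a digraph containing a spanning tree. Each link has a deterministic step size of order $t^{-\gamma}$, with its own exponent $\gamma>0$, and may be idle for bounded periods. For uncorrelated zero mean noises with variances bounded above and away from zero, mean square consensus is equivalent to two conditions on minimum cost spanning forests. Outside a boundary case, we also find the exact order of the error. For independent, nondegenerate noises that are i.i.d. in time with zero mean and finite variance, almost sure consensus is equivalent to the same two conditions together with a finite moment of order $1/\gamma$ on each link.**

## I. INTRODUCTION

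When agents average noisy measurements of each other's states, constant weights let the noise accumulate. Stochastic approximation counters this by letting the weights decay. Huang and Manton [12] analyzed this scheme on strongly connected digraphs, with a common step size of order $t^{-\gamma}$, $1/2<\gamma\le1$. They proved mean square consensus, and also almost sure consensus when the noise has a moment of order $\tau\in(1,2]$ with $\gamma\tau>1$.

Later work covers digraphs with a spanning tree [13], random links [14], [15], and necessary and sufficient conditions for balanced networks [16]. Huang [11] treated unbalanced switching digraphs through the ergodicity of backward products. Chen, Wang, Chen and Yin [4] found critical connectivity exponents and optimal rates for balanced switching networks. The relation between noise moments and a single step size is studied in [17].

To our knowledge, the explicit conditions in this literature concern networks whose active links have step sizes of one common order. The closest work with unequal step sizes is that of Cheng, Wang, Ren, Hou and Tan [5], where each follower of a leader has its own gain, but all gains have the same order. Links that are tuned separately need not have this property. Without it, the familiar range $1/2<\gamma\le1$, imposed link by link, is neither necessary nor sufficient (see Section V).

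In this paper every link has an arbitrary positive exponent. Its step size may fluctuate within constant factors and vanish for bounded periods. On digraphs with a spanning tree, we replace the inequalities $\gamma\le1$ and $\gamma>1/2$ by two conditions on spanning forests. Under the noise assumptions stated below, these conditions characterize mean square consensus (Theorem 10) and, with one moment condition per link, almost sure consensus (Theorems 14 and 15). The convergence theorems of [12] are the case of equal exponents. When the digraph is strongly connected and each agent has one exponent, the conditions say that the largest exponent exceeds $1/2$ and the second largest is at most $1$. Thus only one agent needs square summable steps. Our step sizes are deterministic and of power-law order, so we do not subsume the results cited above on general step sequences or general switching.

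Forest costs are the classical tool of Freidlin and Wentzell [8] for Markov chains with rare transitions. Our first condition is the backward-product form of the critical cooling condition in simulated annealing [9], [6], [20], and Tsitsiklis [20] already allowed transition probabilities known only up to constant factors. Those works have no additive noise. The second condition, the error exponent and the resulting characterizations are the contribution here. They rest on a pointwise estimate for products of substochastic matrices (Theorem 5), which we prove in full.

## II. THE PROBLEM FORMULATION

The agents are the nodes of a digraph $G=(\mathscr N,\mathscr E)$ without self-loops, where $\mathscr N=\{1,\dots,n\}$ and $n\ge2$. An edge, or link, $(k,i)$ means that agent $i$ measures agent $k$. Put $\mathscr N_i=\{k:(k,i)\in\mathscr E\}$.

A *forest* is a set $F\subset\mathscr E$, possibly empty, with no directed cycle and at most one edge entering each node. Its *roots* are the nodes that no edge of $F$ enters, and $r(F)$ is their number. Following the edges of $F$ backward from $i$ leads to *the root of $i$*. A *spanning tree* is a forest with one root.

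### A. The Measurement Model

Agent $i$ knows its state $x_t^i\in\mathbb R$ and observes
$$y_t^{ik}=x_t^k+w_t^{ik},\qquad k\in\mathscr N_i,\quad t\ge0 .$$

(**A1**) $G$ contains a spanning tree. □

(**A2**) The noises $w_t^{ik}$ have zero mean and uniformly bounded variances. They are uncorrelated with each other and with the initial states, which have finite second moments. □

### B. The Stochastic Approximation Algorithm

The states evolve by
$$x_{t+1}^i=x_t^i+\sum_{k\in\mathscr N_i}a_t^{ik}\,(y_t^{ik}-x_t^i). \tag{1}$$

(**A3**) The step sizes $a_t^{ik}\ge0$ are deterministic, and $d_t^i\triangleq\sum_k a_t^{ik}\le1$. There are integers $B,T_0\ge1$, constants $0<\alpha\le\beta$ and exponents $\gamma_{ik}>0$ such that every link satisfies
$$\alpha t^{-\gamma_{ik}}\le\sum_{s=t}^{t+B-1}a_s^{ik}\le\beta t^{-\gamma_{ik}},\qquad t\ge T_0 .\qquad\square$$

The algorithm of [12] has $a_t^{ik}=a_tb_{ik}$, $B=1$ and $\gamma_{ik}\equiv\gamma\in(1/2,1]$.

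Let $A_t$ be the stochastic matrix with off-diagonal entries $a_t^{ik}$, taken as zero for $k\notin\mathscr N_i$. Put $\xi_t^i=\sum_ka_t^{ik}w_t^{ik}$ and $\Phi(t,s)=A_{t-1}\cdots A_s$, with $\Phi(s,s)=I$. Then
$$x_t=\Phi(t,0)x_0+\sum_{s<t}\Phi(t,s+1)\xi_s . \tag{2}$$
The coefficient of $w_s^{jk}$ in $x_t^i$ is $\Phi(t,s+1)_{ij}a_s^{jk}\in[0,1]$.

Let $\gamma_i=\min_{k\in\mathscr N_i}\gamma_{ik}$, with $\gamma_i=\infty$ if $\mathscr N_i$ is empty.

*Definition 1:* For $0\le h\le1$, let
$$\mathrm{cost}_h(F)=h\,r(F)+\sum_{(k,i)\in F}\gamma_{ik},\qquad W(h)=\min_F\mathrm{cost}_h(F),$$
$$\varphi(h)=\min_F\Big[\mathrm{cost}_h(F)+\min_{j\text{ root of }F}\gamma_j\Big]-W(h),$$
$$\rho=\min_{0\le h\le1}\,[2\varphi(h)-h].\qquad\square$$

Our two conditions are as follows.

(**C1**) Some spanning tree attains $W(1)$.

(**C2**) $\rho>0$.

We write (**C1⁺**) if only spanning trees attain $W(1)$.

The function $\varphi$ is finite, continuous and piecewise linear with integer slopes. For $h\le\min_i\gamma_i$ the empty forest attains both minima, so $\varphi$ is constant there. Hence $\rho$ is attained at some $h>0$. On a strongly connected digraph with equal exponents, (C1) reads $\gamma\le1$ and $\rho=2\gamma-1$.

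### C. Consensus Notions in Stochastic Models

We use the notions of [12].

*Definition 2:* *Mean square consensus* holds if all states have finite second moments and $E|x_t^i-x^*|^2\to0$ for all $i$, for some random variable $x^*$. □

*Definition 3:* *Strong consensus* holds if $x_t^i\to x^*$ almost surely (a.s.) for all $i$, for some real random variable $x^*$. □

Below, $c$ and $C$ are positive constants that do not depend on the time indices and may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$. Inequalities between vectors or matrices are entrywise. The symbols $1_n$ and $e_j$ denote the vector of ones and the $j$th unit vector.

## III. MEAN SQUARE CONVERGENCE

We estimate $\Phi(t,s)$ by comparing it with the inverse of a constant matrix.

Let $S$ be a set of at most $n$ nodes, and let $0$ be an extra node. A *rate array* consists of numbers $q_{ik}\ge0$ for $i\in S$, $k\in S\cup\{0\}$, $k\ne i$. It is *transient* if a chain of positive rates leads from each $i\in S$ to $0$. Let $M(q)$ be the $S\times S$ matrix with off-diagonal entries $-q_{ik}$ and diagonal entries $\sum_kq_{ik}$, where the sum includes $k=0$.

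A *pointer map* on $S'\subset S$ assigns to each $i\in S'$ a node $f(i)\in S\cup\{0\}$, without creating loops or cycles. Its weight is $\prod_{i\in S'}q_{if(i)}$.

*Lemma 4:* (matrix tree theorem [3]) The determinant of $M(q)$ is the total weight of the pointer maps on $S$. The $(i,j)$ entry of the adjugate of $M(q)$ is the total weight of the pointer maps on $S\setminus\{j\}$ that lead from $i$ to $j$, with no restriction when $i=j$. □

For a substochastic $S\times S$ matrix $Q$, put $Q(i,0)=1-\sum_{k\in S}Q(i,k)$. Given $K\ge1$, call a sequence $\{Q_m,m\ge0\}$ of such matrices *admissible for $q$* if, for all $m$, all $i\in S$ and all $k\in S\cup\{0\}$ with $k\neq i$,
$$Q_m(i,i)\ge\frac1K,\qquad \frac{q_{ik}}K\le\sum_{r=m}^{m+B-1}Q_r(i,k)\le Kq_{ik}.$$
Shifts of an admissible sequence are admissible. Write $Q_{s,m}=Q_sQ_{s+1}\cdots Q_{m-1}$, with $Q_{s,s}=I$.

*Theorem 5:* Let $q$ be transient with $\sum_kq_{ik}\le1$ for all $i$, and let $\Gamma=M(q)^{-1}$. There are a constant $C$, depending only on $n,K,B$, and a nonincreasing sequence $\kappa(m)\ge0$ with $\sum_m\kappa(m)\le C$, such that every admissible sequence satisfies

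(i) $C^{-1}\Gamma\le\sum_{m\ge0}Q_{0,m}\le C\Gamma$;

(ii) $Q_{0,m}\le\kappa(m)\Gamma\le C\Gamma/(m+1)$ for all $m\ge0$.

*Proof:* The proof is given in the Appendix. □

To apply this, fix a large $t$. Put $q_{ik}=t^{-\gamma_{ik}}$ for $k\in\mathscr N_i$, set the other rates to zero, and let $L_t=M(q)$. Define
$$Q_m=A_{t-1-m}\ \text{ for } m<\lfloor3t/4\rfloor,\qquad Q_m=I-L_t\ \text{ otherwise}.$$
These matrices are stochastic with diagonal entries at least $1/2$, and $Q_{0,m}=\Phi(t,t-m)$ for $m\le3t/4$.

For $0<\lambda\le1/2$, (A3) shows that $\{(1-\lambda)Q_m\}$ is admissible for the array $q$ completed by $q_{i0}=\lambda$. Here $K$ is independent of $t$ and $\lambda$, and $\Gamma=(\lambda I+L_t)^{-1}$. Let $R_{t,h}$ be the value of $\lambda\Gamma$ at $\lambda=t^{-h}$. By Lemma 4,
$$R_{t,h}(i,j)=\frac{\sum_{F:\ j\text{ is the root of }i}\,t^{-\mathrm{cost}_h(F)}}{\sum_Ft^{-\mathrm{cost}_h(F)}} . \tag{3}$$
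The same formula shows that multiplying $\lambda$ by $\Lambda\ge1$ changes the entries of $\lambda\Gamma$ by factors in $[\Lambda^{-n},\Lambda^n]$.

Let $\bar d_t$ be the vector with entries $t^{-\gamma_j}$. By (3), uniformly in $h$,
$$\max_i\,(R_{t,h}\bar d_t)_i\asymp t^{-\varphi(h)} . \tag{4}$$
For $\lambda=1/(m+2)$ we have $(1-\lambda)^m\ge e^{-1}$. Hence Theorem 5(ii) gives
$$\Phi(t,t-m)\le CR_{t,h},\qquad t^h=m+2,\quad 0\le m\le 3t/4 . \tag{5}$$

For $s<t$, let $J_i(t,s)=(\Phi(t,s+1)d_s)_i$. This is the sum of the coefficients with which the noises of time $s$ enter $x_t^i$. Lemmas 6–9 assume (A1) and (A3).

*Lemma 6:* (i) $J_i(t,s)\le C(s+1)^{-\varphi(1)}$ for $t\ge\max(2s,1)$.

(ii) For fixed $h\in(0,1]$ and large $t$,
$$\max_i\sum_{t-t^h/2\le s<t}J_i(t,s)\ge c\,t^{h-\varphi(h)} .$$

(iii) For large $t$, $\ \max_i\sum_{t/2\le s<t}J_i(t,s)^2\asymp t^{-\rho}$.

*Proof:* For $t/2\le s<t$ we have $d_s\le C\bar d_t$. Thus (4) and (5) give
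$$J_i(t,s)\le Ct^{-\varphi(h)},\qquad t^h=t-s+1 . \tag{6}$$

(i) If $t=2s$ in (6), then $t^{1-h}\le2$. Since $\varphi$ is Lipschitz, $J_i(2s,s)\le Cs^{-\varphi(1)}$ for large $s$. For $t>2s$, $J_i(t,s)$ is a convex combination of the numbers $J_l(2s,s)$. For bounded $s$, use $J_i\le1$.

(ii) Take $\lambda=\Lambda t^{-h}$ and $N=\lfloor t^h/4\rfloor$, so that $(1-\lambda)^N\le e^{-\Lambda/5}$ for large $t$. Let $i$ attain $D=\max_i(\Gamma\bar d_t)_i$. By Theorem 5(i),
$$\sum_{m\ge0}(1-\lambda)^m(Q_{0,m}\bar d_t)_i\ge D/C .$$
Applied to the shifted sequence, the same theorem bounds the sum over $m\ge N$ by $Ce^{-\Lambda/5}D$. The constant $C$ is independent of $\Lambda$. Fixing $\Lambda$ large and using (4), we obtain
$$\sum_{m<N}(Q_{0,m}\bar d_t)_i\ge c\,t^{h-\varphi(h)} .$$
Since $Q_{0,m+r}\ge2^{-r}Q_{0,m}$, (A3) yields
$$\sum_{r=0}^{B-1}J_i(t,t-1-m-r)\ge c\,(Q_{0,m}\bar d_t)_i .$$
Sum over $m<N$, noting that $N+B\le t^h/2$ for large $t$.

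(iii) The lower bound follows from (ii) and the Cauchy–Schwarz inequality, at an $h$ attaining $\rho$. For the upper bound, put $\psi(h)=2\varphi(h)-h$ and $h_m=\log m/\log t$. By (6), the sum is at most
$$C\sum_{m=2}^tm^{-1}t^{-\psi(h_m)} .$$
On each of its finitely many linear pieces, $\psi$ has an odd integer slope $p$, so $p\ne0$. On that piece, $t^{-\psi(h_m)}$ is proportional to $m^{-p}$ and is at most $t^{-\rho}$. Summing $m^{-1-p}$ shows that the piece contributes at most $Ct^{-\rho}$. □

*Lemma 7:* Suppose a spanning tree with root $j$ attains $W(h)$, where $0<h\le1$. Then for all large $t$ and all $i$,
$$\Phi(t,t-N)_{ij}\ge c,\qquad N=\lfloor t^h/4\rfloor .$$

*Proof:* Let $X_m$ be the Markov chain with $X_0=i$ and transition matrices $Q_m$. Let $\sigma$ be the time of its first visit to $j$. By (3), $R_{t,h}(i,j)\ge c$. With $\lambda=\Lambda t^{-h}$, Theorem 5(i) gives
$$c\Lambda^{-n}\le\lambda\sum_m(1-\lambda)^mQ_{0,m}(i,j)\le P(\sigma\le N)+e^{-\Lambda/5}.$$
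Fixing $\Lambda$ large bounds $P(\sigma\le N)$ away from zero.

For $s<N$, let $\varepsilon_s$ be the probability that the chain started from $j$ at time $s$ avoids $j$ at times $s+1,\dots,N$. Then $\varepsilon_s\le1/2$.

Restrict the matrices $Q_m$ to $\mathscr N\setminus\{j\}$, with $j$ in the role of node $0$. The resulting rate array is transient, because $j$ is the root of a spanning tree. Let $\Gamma'$ be the corresponding inverse. Theorem 5(ii) gives
$$\varepsilon_s\le K\kappa(N-1-s)\sum_{k,l\ne j}q_{jk}\Gamma'_{kl}.$$
In the formula for $\Gamma'_{kl}$ from Lemma 4, the denominator is the total weight of the spanning trees rooted at $j$. Adding the pointer $j\to k$ to a term of the numerator produces a spanning tree rooted at $l$. A spanning tree of largest weight is rooted at $j$, so $q_{jk}\Gamma'_{kl}\le C$. Hence $\sum_s\varepsilon_s\le C$.

Put $u_s=Q_{s,N}(j,j)$, so that $u_N=1$. Conditioning on the first return to $j$ gives $u_s\ge(1-\varepsilon_s)\min_{s<r\le N}u_r$. By backward induction,
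$$u_s\ge\prod_{r=s}^{N-1}(1-\varepsilon_r)\ge e^{-2C}.$$
(This is a time-varying form of Bloomfield's bound for renewal sequences [2].) Therefore $Q_{0,N}(i,j)\ge e^{-2C}P(\sigma\le N)$. □

*Lemma 8:* Under (C1), there are probability vectors $\pi_s$ and $\eta>0$ such that, for $t\ge\max(s,1)$,
$$\pi_s^T=\pi_t^T\Phi(t,s),\qquad \sum_j|\Phi(t,s)_{ij}-\pi_s^j|\le C\Big(\frac{s+1}t\Big)^{\eta}. \tag{7}$$
Under (C1⁺), this holds for every $\eta>0$, with $C$ depending on $\eta$.

*Proof:* For a stochastic matrix $P$, let $\delta(P)$ be half the largest $\ell^1$ distance between two rows. This coefficient is submultiplicative, and it is at most $1-c$ if some column has all entries at least $c$ [18].

Lemma 7 applies with $h=1$ under (C1). By continuity, it applies with some $h<1$ under (C1⁺). For large $s$, the interval $[s,2s]$ contains at least $s^{1-h}$ consecutive windows of the kind in that lemma. Hence
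$$\delta(\Phi(2s,s))\le(1-c)^{s^{1-h}} .$$
Splitting at successive doublings gives $\delta(\Phi(t,s))\le C((s+1)/t)^\eta$, with $\eta$ arbitrary if $h<1$.

For $t'\ge t$, the rows of $\Phi(t',s)$ are convex combinations of those of $\Phi(t,s)$. They therefore converge to a common limit $\pi_s^T$, which satisfies (7). □

*Lemma 9:* Suppose (C1) or (C2) fails. Then there is a sequence of differences $Z=x_t^i-x_{t'}^{i'}$, with $t,t'\to\infty$, along which the sum of the squared noise coefficients of $Z$ is bounded away from zero.

*Proof:* Case 1: (C2) fails. Take $Z=x_t^i-x^i_{\lfloor t/2\rfloor}$, with $i$ attaining the maximum in Lemma 6(iii). The noises of times $s\ge t/2$ enter only the first term. Their squared coefficients sum to at least $n^{-2}\sum_{t/2\le s<t}J_i(t,s)^2\ge c$.

Case 2: (C1) fails. By (3), $R_{t,1}$ converges to a stochastic matrix $R$. There is $\zeta>0$ such that $R_{t,1}(i,j)=O(t^{-\zeta})$ whenever $R(i,j)=0$. By Lemma 4,
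$$\det(I+(z-1)R_{t,1})=\frac{\det(zt^{-1}I+L_t)}{\det(t^{-1}I+L_t)}=\frac{\sum_Fz^{r(F)}t^{-\mathrm{cost}_1(F)}}{\sum_Ft^{-\mathrm{cost}_1(F)}} .$$
Every forest attaining $W(1)$ has at least two roots, so the limit polynomial is divisible by $z^2$. Thus $1$ is a multiple eigenvalue of $R$, and $R$ has two disjoint nonempty closed classes $S_1,S_2$.

By (5), $\Phi(2s,s)\le CR_{2s,1}$. Hence a row of $\Phi(2s,s)$ indexed by either class has mass $O(s^{-\zeta})$ outside that class. Fix $i\in S_1$, $i'\in S_2$ and a large $s_0$, and let $t=2^ms_0$. Summing the losses over the doublings shows that rows $i$ and $i'$ of $\Phi(t,s_0)$ have mass at least $3/4$ on $S_1$ and $S_2$, respectively.

The difference of these rows has two entries of modulus at least $1/(2n)$. By (A1), at most one node has no neighbors, so one of these entries belongs to a node $j$ with a neighbor $k$. Since $A_s\to I$, for $s_0$ large enough we have
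$$|\Phi(t,s+1)_{ij}-\Phi(t,s+1)_{i'j}|\ge\frac1{4n},\qquad s_0-B\le s<s_0 .$$
By (A3), the squared coefficients of these noises $w_s^{jk}$ in $Z=x_t^i-x_t^{i'}$ have a sum bounded below by a positive constant independent of $m$. □

*Theorem 10:* Assume (A1)–(A3).

(i) If (C1) and (C2) hold, algorithm (1) achieves mean square consensus, and $E|x_t-x^*1_n|^2=O(t^{-\rho'})$ for some $\rho'>0$. Under (C1⁺) and (C2), one may take $\rho'=\rho$.

(ii) Suppose also that the noise variances are bounded away from zero. Then mean square consensus holds if and only if (C1) and (C2) hold. Under (C1⁺) and (C2),
$$E|x_t-x^*1_n|^2\asymp t^{-\rho}\qquad\text{for large }t.$$

*Proof:* (i) As in [11], we identify the limit through the vectors $\pi_s$. Put
$$J_*(s)=\pi_{s+1}^Td_s,\qquad \Delta_i(t,s)=\sum_j|\Phi(t,s+1)_{ij}-\pi_{s+1}^j|\,d_s^j .$$
Letting $t\to\infty$ in Lemma 6(i) gives $J_*(s)\le C(s+1)^{-\varphi(1)}$. Since $2\varphi(1)-1\ge\rho>0$,
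$$\sum_{s\ge t/2}J_*(s)^2\le Ct^{1-2\varphi(1)}\le Ct^{-\rho}. \tag{8}$$
Hence $x^*=\pi_0^Tx_0+\sum_{s\ge0}\pi_{s+1}^T\xi_s$ converges in mean square.

For $t/2\le s<t$ we use $\Delta_i\le J_i+J_*$. For $1\le s<t/2$ we have
$$\Phi(t,s+1)-1_n\pi_{s+1}^T=\big(\Phi(t,2s)-1_n\pi_{2s}^T\big)\Phi(2s,s+1).$$
So (7) and Lemma 6(i) give
$$\Delta_i(t,s)^2\le C\Big(\frac{s+1}t\Big)^{2\eta}(s+1)^{-1-\rho},$$
and (7) gives this directly for $s=0$. Together with Lemma 6(iii) and (8), these bounds yield
$$\sum_{s<t}\Delta_i(t,s)^2\le Ct^{-\rho'},\qquad\rho'=\min(\rho,\eta). \tag{9}$$
By (2) and (A2),
$$E|x_t^i-x^*|^2\le C\Big[t^{-2\eta}+\sum_{s<t}\Delta_i(t,s)^2+\sum_{s\ge t}J_*(s)^2\Big]\le Ct^{-\rho'}.$$
Under (C1⁺), choose $\eta=\rho$.

(ii) Mean square consensus forces $EZ^2\to0$ for the differences in Lemma 9. Hence (C1) and (C2) are necessary.

For the lower bound on the error, the Cauchy–Schwarz inequality over the links gives
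$$E|x_t^i-x^*|^2\ge c\Big[\sum_{s<t}\Delta_i(t,s)^2+\sum_{s\ge t}J_*(s)^2\Big]. \tag{10}$$

Case 1: $\rho<2\varphi(1)-1$. The sum in (8) is $o(t^{-\rho})$. Since $\Delta_i\ge|J_i-J_*|$, Lemma 6(iii) bounds the first sum in (10) below by $ct^{-\rho}$ for some $i$.

Case 2: $\rho=2\varphi(1)-1$. By Lemma 6(ii), some $i$ satisfies
$$\sum_{t\le s<2t}J_i(2t,s)\ge ct^{1-\varphi(1)}.$$
By Lemma 6(iii) and Cauchy–Schwarz, the terms with $s>(2-\varepsilon)t$ contribute at most $C\sqrt\varepsilon\,t^{1-\varphi(1)}$. Fix $\varepsilon$ so that this is at most half the lower bound.

For the remaining $s$, the interval $[s+1,2t]$ contains at least $ct^{1-h}$ windows of Lemma 7, with $h<1$. Thus $|J_i(2t,s)-J_*(s)|\le2\exp(-ct^{1-h})$. It follows that $\sum_{t\le s<2t}J_*(s)\ge ct^{1-\varphi(1)}$. By Cauchy–Schwarz, the second sum in (10) is at least $ct^{-\rho}$. □

*Corollary 11:* Let $G$ be strongly connected, and assume (A2) and (A3) with variances bounded away from zero. Suppose $\gamma_{ik}=\gamma_i$ for all links. Then mean square consensus holds if and only if the largest $\gamma_i$ exceeds $1/2$ and at most one $\gamma_i$ exceeds $1$. In that case
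$$\rho=\min\{\gamma_{\min},\,2\gamma_{\max}-1\},$$
where $\gamma_{\min}$ and $\gamma_{\max}$ are the extreme exponents.

*Proof:* Every nonempty set $\mathscr R$ of nodes is the root set of a forest, whose cost is $h|\mathscr R|+\sum_{i\notin\mathscr R}\gamma_i$. At $h=1$, a singleton is optimal exactly when at most one $\gamma_i$ exceeds $1$.

Requiring $j$ to be a root raises the minimum cost by $\max(h-\gamma_j,0)$ if $h\le\gamma_{\max}$, and by $\gamma_{\max}-\gamma_j$ otherwise. Hence $\varphi(h)$ is the median of $\gamma_{\min},h,\gamma_{\max}$. Under (C1) we have $\gamma_{\min}\le1$, and the formula for $\rho$ follows. Now apply Theorem 10. □

## IV. ALMOST SURE CONVERGENCE

For sufficiency we allow infinite variances and arbitrary dependence between links.

(**A2′**) The initial state is finite a.s. On each link, $\{w_t^{ik},t\ge0\}$ is i.i.d. with zero mean and has a finite moment of some order $\tau_{ik}\ge1$. Either $\gamma_{ik}\tau_{ik}>1$, or $\gamma_{ik}\tau_{ik}=1$ and $\tau_{ik}\ge2$. □

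Following [12], we reduce the problem to a double array of weighted noises. We treat it by the classical method of truncation and exponential bounds (compare [19]), using this consequence of Bennett's inequality.

*Lemma 12:* [1] Let $Y$ be a finite sum of independent zero mean variables, each bounded in modulus by $H$, and let $EY^2\le V$. Then $P(|Y|\ge y)\le2\big(eV/(Hy)\big)^{y/H}$ for $y>0$. □

*Lemma 13:* Let $\{w,w_s\}$ be i.i.d. with zero mean and $E|w|^\tau<\infty$, where $\tau\ge1$ and $\gamma\tau\ge1$. Let the constants $c_{t,s}$, $0\le s<t$, satisfy
$$|c_{t,s}|\le C_0\Big(\frac{s+1}t\Big)^\eta(s+1)^{-\gamma}$$
for some $\eta>0$. Assume one of the following:

(a) $\tau<2$ and $\gamma\tau>1$;

(b) $\tau\ge2$ and $\sum_sc_{t,s}^2=O(t^{-\zeta})$ for some $\zeta>0$.

Then $\sum_{s<t}c_{t,s}w_s\to0$ a.s.

*Proof:* Fix $\varepsilon>0$. Put $b_s=\varepsilon(s+1)^\gamma$ and $w_s'=w_s1_{\{|w_s|\le b_s\}}$. Since $E|w|^{1/\gamma}<\infty$, a.s. only finitely many $w_s'$ differ from $w_s$. Their contribution tends to zero, because $c_{t,s}\to0$ for fixed $s$.

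Next, $|Ew_s'|\le b_s^{1-\tau}E[|w|^\tau;|w|>b_s]$, so $(s+1)^{-\gamma}|Ew_s'|=o(1/s)$. Therefore $\sum_sc_{t,s}Ew_s'\to0$.

It remains to treat $Y_t=\sum_sc_{t,s}(w_s'-Ew_s')$, whose terms are bounded by $H=2C_0\varepsilon$. In case (b), $EY_t^2=O(t^{-\zeta})$. In case (a), $E(w_s')^2\le b_s^{2-\tau}E|w|^\tau$, so
$$EY_t^2\le C\sum_{s<t}\Big(\frac{s+1}t\Big)^{2\eta}(s+1)^{-\gamma\tau}=O(t^{-\zeta}),\qquad\zeta=\min(\eta,\gamma\tau-1).$$
In both cases Lemma 12 gives $P(|Y_t|\ge2H/\zeta)=O(t^{-2})$. By the Borel–Cantelli lemma,
$$\limsup_t\Big|\sum_{s<t}c_{t,s}w_s\Big|\le4C_0\varepsilon/\zeta\quad\text{a.s.}$$
Let $\varepsilon\to0$ along a sequence. □

*Theorem 14:* Under (A1), (A2′), (A3), (C1) and (C2), algorithm (1) achieves strong consensus.

*Proof:* The bounds (7)–(9) are deterministic and do not use (A2). By (7), $\Phi(t,0)x_0\to(\pi_0^Tx_0)1_n$ a.s.

Fix a link $(k,j)$ and omit its indices from $a_s,w_s,\gamma,\tau$. By (2), its noises contribute to $x_t^i$ the amount
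$$\sum_{s<t}\pi_{s+1}^ja_sw_s+\sum_{s<t}c_{t,s}w_s,\qquad c_{t,s}=\big(\Phi(t,s+1)_{ij}-\pi_{s+1}^j\big)a_s .$$

A series of independent zero mean variables converges a.s. if their $p$th absolute moments are summable for some $p\in[1,2]$ (see [7]). This applies to the first sum. If $\tau\ge2$, take $p=2$ and use (8). If $\tau<2$, take $p=\tau$ and use $\gamma\tau>1$. The limit does not depend on $i$.

The second sum tends to zero a.s. by Lemma 13, whose hypotheses follow from (A3), (7) and (9). Summing over the links completes the proof. □

*Theorem 15:* Assume (A1) and (A3). Let the noises be mutually independent and independent of $x_0$. On each link, let them be identically distributed and not a.s. constant. Then strong consensus implies (C1), (C2) and
$$E|w_0^{ik}|^{1/\gamma_{ik}}<\infty\quad\text{for every link}. \tag{11}$$
If the noises also have zero mean and finite variance, these three conditions are equivalent to strong consensus.

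*Proof:* Let $\chi$ be the characteristic function of a noise $w$, and let $\tilde w$ be an independent copy of $w$. For $|u|\le u_0$,
$$1-|\chi(u)|^2=E[1-\cos u(w-\tilde w)]\ge\frac{u^2}3E\big[(w-\tilde w)^2;\,|w-\tilde w|\le1/u_0\big].$$
Hence, for $u_0$ small, $|\chi(u)|\le e^{-cu^2}$ on $[-u_0,u_0]$ for every link.

A difference $Z$ of two states has noise coefficients in $[-1,1]$. If their squares sum to $v$, independence gives $|E\exp(\mathbf iu_0Z)|\le\exp(-cu_0^2v)$. So the differences in Lemma 9 cannot tend to zero in probability. Thus (C1) and (C2) are necessary.

Strong consensus also gives $\xi_t=x_{t+1}-A_tx_t\to0$ a.s. By the second Borel–Cantelli lemma, $\sum_tP(|\xi_t^i|>1)<\infty$. The summands of $\xi_t^i$ are independent and tend to zero in probability, so for large $t$,
$$P(|\xi_t^i|>1)\ge\tfrac12P(a_t^{ik}|w_0^{ik}|>2).$$
By (A3), for large $m$ the block $[mB,(m+1)B)$ contains a time with $a_t^{ik}\ge cm^{-\gamma_{ik}}$. Hence $\sum_mP(|w_0^{ik}|>Cm^{\gamma_{ik}})<\infty$, which is (11).

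For the converse, apply Theorem 14 with $\tau_{ik}=\max(2,1/\gamma_{ik})$. □

## V. NUMERICAL EXAMPLES

We evaluate the conditions on two strongly connected digraphs, with independent standard Gaussian noises and deterministic initial states.

*Example 1.* Take the path $1-2-3-4$ with links in both directions. Let $\gamma_{21}=\gamma_{34}=0.6$, and let the other four exponents be $0.9$. Every exponent lies in the range allowed in [12]. At $h=1$, the forest formed by the two faster links costs $3.2$, while every spanning tree costs at least $3.4$. So (C1) fails, and neither form of consensus holds. Slowing those two links to exponent $0.9$ restores both.

*Example 2.* Take three agents and four links, with
$$\gamma_{12}=\gamma_{21}=0.3,\qquad\gamma_{23}=g\in[0.3,1],\qquad\gamma_{31}=1 .$$
Listing the forests gives
$$W(h)=\min\{3h,\ 0.3+2h,\ 0.3+g+h\},\qquad\varphi(h)=0.3+\max(h-g,0).$$
Thus (C1) holds, and $\rho=0.6-g$ is attained at $h=g$. Both forms of consensus hold exactly when $g<0.6$, although the step sizes between agents 1 and 2 are not square summable. The mean square error then has order $t^{-(0.6-g)}$.

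For $0.6\le g<0.8$ we still have $2\varphi(1)>1$. The series defining $x^*$ converges, but the states do not. This shows why (C2) must include the intermediate time scales $t^h$, $h<1$.

## VI. CONCLUSIONS

For deterministic power-law step sizes that differ from link to link, two forest conditions determine mean square consensus under (A1)–(A3) with variances bounded away from zero. For the finite variance noises of Theorem 15, adding the moment condition (11) determines almost sure consensus. Two boundary questions are not settled here. One is the exact error order when a spanning tree ties with a forest having several roots. The other is sufficiency at $\gamma_{ik}\tau_{ik}=1$ for noises of infinite variance.

## VII. APPENDIX

*Proof of Theorem 5:* There are three steps. All constants depend only on $n,K,B$.

*Step 1: shortcuts.* Let $q^*_{il}$ be the largest product of rates along a path from $i$ to $l$. Since all rates are at most $1$, allowing walks gives the same maximum. We claim that, for fixed $K'$,
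$$q/K'\le q'\le K'q^*\quad\Longrightarrow\quad M(q')^{-1}\asymp\Gamma . \tag{12}$$

Each sum in Lemma 4 has a bounded number of terms, and each term is a monomial of degree at most $n$. So it suffices to show that the largest term of each sum is the same for $q$ and $q^*$.

The array $q^*$ arises from $q$ by finitely many operations that raise a rate $q_{il}$ to $q_{ik}q_{kl}$, with $i,k,l$ distinct. All rates remain at most $1$. Consider one such operation and a pointer map with $f(i)=l$. There are two ways to remove this pointer:

- (a) redirect $i$ to $k$;
- (b) if $k$ has a pointer, redirect $i$ to $k$ and $k$ to $l$.

Neither lowers the weight, and neither uses the raised rate. We show that one of them gives a term of the same sum. Let $T$ consist of $i$ and the nodes whose pointers lead to $i$. The path from $l$ avoids $T$.

If $k\in T$, then (b) creates no cycle and leaves the endpoint of every node's path unchanged.

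If $k\notin T$, then (a) creates no cycle, which settles the determinant. For the adjugate entry $(i_0,j)$, (a) also preserves a path from $i_0$ to $j$, unless $i_0\in T$ and $k$ leads to $0$. In that case $k$ has a pointer, and $l$ leads to $j$ by a path avoiding $T$ and $k$. Then (b) creates no cycle and leads from $i_0$ through $i,k,l$ to $j$.

Thus no operation increases the largest term, and (12) follows.

*Step 2: proof of (i).* Let $P_u=Q_{uB,(u+1)B}$. For $k\ne i$, including $k=0$, the trajectories with a single jump give $P_u(i,k)\ge K^{-B}q_{ik}$. Summing over all trajectories gives $P_u(i,k)\le K'q^*_{ik}$, where $K'=((n+1)K)^B$.

Hence each $P_u$ lies in the set $\mathscr P$ of substochastic matrices satisfying
$$q_{ik}/K'\le P(i,k)\le K'q^*_{ik},\qquad k\in S\cup\{0\},\ k\ne i .$$
This set is compact, and its rows can be chosen independently. By (12), $\sum_mP^m=(I-P)^{-1}\asymp\Gamma$ on $\mathscr P$.

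We now use Howard's policy improvement argument [10]. Fix $j$. Let $P^+\in\mathscr P$ maximize the sum of the entries of $(I-P)^{-1}e_j$, and put $v^+=(I-P^+)^{-1}e_j$. Then
$$e_j+Pv^+\le v^+\qquad\text{for all }P\in\mathscr P. \tag{13}$$
Otherwise, substituting a violating row into $P^+$ gives $P'\in\mathscr P$ for which $e_j+P'v^+-v^+$ is nonnegative and nonzero. The same is then true of
$$(I-P')^{-1}e_j-v^+=(I-P')^{-1}(e_j+P'v^+-v^+),$$
which contradicts maximality. Iterating (13) gives $\sum_uQ_{0,uB}e_j\le v^+$. As this holds for each $j$, we have $Q_{0,uB}\to0$.

A minimizer likewise gives a vector $v^-$ with $e_j+Pv^-\ge v^-$ for all $P\in\mathscr P$. Iterating this and using $Q_{0,uB}\to0$, we get $\sum_uQ_{0,uB}e_j\ge v^-$. Hence $\sum_uQ_{0,uB}\asymp\Gamma$.

Finally, $Q_{0,m}\le KQ_{0,m+1}$. So $\sum_mQ_{0,m}$ lies between $\sum_uQ_{0,uB}$ and $BK^B$ times that sum. This proves (i), with a constant that we call $C_1\ge1$.

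*Step 3: proof of (ii).* We use induction on $|S|$, the empty case being trivial. The matrix $\Gamma$ gives the expected numbers of visits for the chain with transition matrix $I-M(q)$. Choose $b$ maximizing $\theta=\Gamma_{bb}\ge1$. The probability of reaching $k$ from $i$ is $\Gamma_{ik}/\Gamma_{kk}$, so $\Gamma_{ik}\Gamma_{kb}\le\Gamma_{kk}\Gamma_{ib}$. Summing over $k$ gives $\Gamma^2e_b\le n\theta\,\Gamma e_b$.

Put $g_s=\sum_{m\ge s}Q_{s,m}e_b$. By (i), $C_1^{-1}\Gamma e_b\le g_s\le C_1\Gamma e_b$. The vectors $Q_{s,m}g_m=\sum_{r\ge m}Q_{s,r}e_b$ are nonincreasing in $m$, and
$$\sum_{m\ge s}Q_{s,m}g_m\le C_1^2\Gamma^2e_b\le C_1^3n\theta\,g_s .$$
With $N=\lceil2C_1^3n\theta\rceil$, it follows that $Q_{s,s+N}g_{s+N}\le g_s/2$. Hence $Q_{0,m}g_m\le2^{-\lfloor m/N\rfloor}g_0$. Since $g_m\ge(\theta/C_1)e_b$,
$$Q_{0,m}(i,b)\le\kappa_1(m)\Gamma_{ib},\qquad\kappa_1(m)=C_1^2\theta^{-1}2^{-\lfloor m/N\rfloor}. \tag{14}$$
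Moreover, $\sum_m\kappa_1(m)=2C_1^2N/\theta\le C$.

Now delete $b$, replacing each $q_{i0}$ by $q_{i0}+q_{ib}$. The restricted matrices $Q'_m$ are admissible for the new transient array, with the same $K$ and $B$. Let $\Gamma'$ be the corresponding inverse, and let $\kappa'$ be the sequence supplied by induction. For $j\ne b$, splitting at the last visit to $b$ gives
$$Q_{0,m}(i,j)=Q'_{0,m}(i,j)+\sum_{s<m}Q_{0,s}(i,b)\sum_{k\in S\setminus\{b\}}Q_s(b,k)Q'_{s+1,m}(k,j),$$
$$\Gamma_{ij}=\Gamma'_{ij}+\Gamma_{ib}\sum_{k\in S\setminus\{b\}}q_{bk}\Gamma'_{kj},$$
where the first term on each right side is zero if $i=b$. By (14) and $Q_s(b,k)\le Kq_{bk}$,
$$Q_{0,m}(i,j)\le\Big[\kappa'(m)+K\sum_{s<m}\kappa_1(s)\kappa'(m-1-s)\Big]\Gamma_{ij}.$$

One of $s$ and $m-1-s$ is at least $\lfloor m/2\rfloor$, and both sequences are nonincreasing with bounded sums. So the bracket and $\kappa_1(m)$ are both at most
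$$\kappa(m)=C\big[\kappa_1(\lfloor m/2\rfloor)+\kappa'(\lfloor m/2\rfloor)\big].$$
This sequence is nonincreasing and has a bounded sum. The last inequality in (ii) follows from $(m+1)\kappa(m)\le\sum_r\kappa(r)$. □
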